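# A derivative-free method for bound constrained ℓ_p-monotone equations and the optimal number of feasible evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear systems on a box whose mapping is Lipschitz continuous and monotone with respect to an $\ell_p$ norm, $1\le p<\infty$. We assume that the box contains a solution, which must be interior only when $p=2$. We give a derivative-free method that evaluates the mapping only at feasible points and drives the residual to zero at an explicit rate, without strict monotonicity. For small tolerances and large dimension, we determine the worst-case number of feasible evaluations up to a factor depending only on $p$, even for randomized methods. The Euclidean case is exceptional: for $p\neq2$ a solution on the boundary costs order $\varepsilon^{-p}$ evaluations, whereas for $p=2$ the cost is inversely proportional to the distance from the solution to the boundary. The method applies to a conservative discretization of reaction-diffusion problems with degenerate diffusion.

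**Keywords:** Nonlinear equations, Derivative-free algorithm, Accretive mapping, Evaluation complexity, Reaction-diffusion problems.

## 1 Introduction

This paper deals with the bound constrained system

$$\text{Find } x\in\Omega \text{ such that } F(x)=0, \tag{1}$$

where $\Omega=\{x\in\mathbb R^n: l\le x\le u\}$, $-\infty\le l_i<u_i\le\infty$, and $F:\Omega\to\mathbb R^n$. The dimension is large, and only values of $F$ at points of $\Omega$ are available.

We fix $p\in[1,\infty)$ and write $\|\cdot\|$ for the $\ell_p$ norm and its induced matrix norm. Let $J(t)=|t|^{p-1}\operatorname{sgn}t$, with $J(0)=0$, act componentwise on vectors. We call $F$ *$\ell_p$-monotone* if

$$\langle F(x)-F(y),J(x-y)\rangle\ge0\quad\text{for all }x,y\in\Omega. \tag{2}$$

It is *strongly* so, with modulus $\zeta>0$, if the left side is at least $\zeta\|x-y\|^p$. For $p=2$, (2) is ordinary monotonicity. In general it is known as accretivity [1]. The case $p=1$ is the natural one for nonlinear diffusion [2].

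Batta, La Cruz and Noguera [3] adapted the spectral residual method of [4] to (1). Their Theorem 1 asserts that $\|F(x_k)\|\to0$, with no rate. It assumes that $p=2$, that $F$ is Lipschitz and monotone near $\Omega$ and strictly monotone in its interior, and that an interior solution exists. We show in Section 2 that their iteration can stall under these hypotheses, so the method has to change.

Stronger Euclidean results are known. Hyperplane projection methods converge without strict monotonicity [5–7], but in general they evaluate $F$ outside $\Omega$. Anchored methods, which descend from Halpern's iteration [8], reduce the residual of the associated variational inequality at the rate $O(1/k)$ [9–11], and can do so with feasible evaluations [11]. In other norms, the rate $O(1/k)$ is known for nonexpansive maps [12], and forward, extragradient and proximal iterations are analyzed in [13,14]. However, the residual of the variational inequality can vanish at a point that does not solve (1), even when (1) is solvable.

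Our results concern $\|F(x)\|$ itself. Let $F$ be $\ell_p$-monotone and $L$-Lipschitz on $\Omega$. Suppose that a solution lies within distance $R$ of the starting point and at distance at least $\delta\in[0,R]$ from the boundary, with $\delta>0$ if $p=2$. Put

$$\mathcal N=\min\left\{\frac{LR}{\varepsilon}\Big(\frac R\delta\Big)^{p-1},\ \Big(\frac{LR}{|p-2|\,\varepsilon}\Big)^{p}\right\}, \tag{3}$$

where, here and below, an entry with a zero denominator is $+\infty$.

* Theorem 1 gives a method that knows none of $L,R,\delta$ and satisfies $\|F(x_k)\|\to0$. Apart from a start-up cost, it reaches $\|F(x_k)\|\le\varepsilon$ in $O(\mathcal N)$ evaluations if $p\in\{1,2\}$, and in $O(\mathcal N\log\mathcal N)$ otherwise.
* Theorem 3 shows that, for small $\varepsilon/(LR)$, $O(\mathcal N)$ evaluations suffice for every $p$ when $L$ is known. It also shows that in large dimension every feasible method, deterministic or randomized, needs order $\mathcal N$.

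Under the hypotheses of [3], the optimal cost is therefore of order $LR^2/(\delta\varepsilon)$. The upper bound in this Euclidean case could also be deduced from [11] and the elementary inequality (7) below. The main contributions are the error bound (8), which removes the interior solution for every $p\ne2$, and the lower bound, which matches (3) jointly in $\varepsilon$, $\delta$ and $|p-2|$. We have not found either in the literature. The closest antecedent of (8) known to us is the theorem of Martín, Merí and Popov [15] that real $L_p$ has positive numerical index for $p\neq2$, so that it carries no nonzero skew operator.

Section 2 describes the method and proves its convergence. Section 3 treats reaction-diffusion problems, Section 4 establishes the optimal order, and Section 5 contains closing comments.

We end with some notation. For an index set $S$, $v_S$ is $v$ with the entries outside $S$ replaced by zero. The map $P$ clips each coordinate to $[l_i,u_i]$, and $N(x)$ is the normal cone of $\Omega$ at $x$. Thus $P$ is nonexpansive and $z-Pz\in N(Pz)$. We write $t_+=\max\{t,0\}$. The symbol $C_p$ denotes constants that depend only on $p$ and stay bounded as $p\to2$.

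## 2 The method and its convergence

We first explain why feasible steps along the residual are not enough.

**Example 1.** Let $\Omega=[0,5]^2$ and $F(a,b)=(a+b-2,\ b-a)$. This affine map is strongly monotone for $p=2$ and vanishes at $(1,1)$. Consider any feasible sequence $x_{k+1}=x_k-t_kF(x_k)$ with $t_k\ge0$ and $x_0=(1/4,4)$. On the triangle
$$\{(a,b):\ a\ge0,\ 3+4a\le b\le4\},$$
which contains $x_0$, we have $F_1\ge1$ and $0\le F_2\le4F_1$. A step from the triangle does not increase $b$ and does not decrease $b-4a$. Hence the sequence stays in the triangle, and $\|F(x_k)\|\ge1$ for all $k$.

The iterates of [3] have this form, so Theorem 1 of [3] fails as stated. Its proof attributes every short step to backtracking, although the boundary can also cause one.

Our method measures progress by a projected residual. Given $G:\Omega\to\mathbb R^n$, call the index $i$ *blocked* at $x$ if $x_i=l_i$ and $G_i(x)>0$, or if $x_i=u_i$ and $G_i(x)<0$. The *projected residual* is $G(x)$ with its blocked entries replaced by zero. It is the element of least norm in $G(x)+N(x)$, and we denote its norm by $r_G(x)$. In particular, $|r_G(x)-r_{G'}(x)|\le\|G(x)-G'(x)\|$.

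Following the principle of iterative regularization [16], whose relation to anchoring is discussed in [17], we work with maps
$$G(x)=F(x)+\mu(x-a),\qquad \mu>0,\ a\in\mathbb R^n.$$
If $\nu\in N(x)$ and $\nu'\in N(x')$, then $(\nu_i-\nu_i')(x_i-x_i')\ge0$ for each $i$. So (2) gives

$$\langle w-w',J(x-x')\rangle\ge\mu\|x-x'\|^p\quad\text{for } w\in (G+N)(x),\ w'\in (G+N)(x'). \tag{4}$$

For a step-length $t>0$, the trial point is $T_{G,t}(x)=y_m$, where

$$y_0=x,\qquad y_j=P\big(x-tG(y_{j-1})\big),\qquad m=\begin{cases}p,& p\in\{1,2\},\\ \lceil\log_2(8/(t\mu))\rceil,&\text{otherwise.}\end{cases} \tag{5}$$

A trial point $y$ is accepted if

$$r_G(y)\le(1-t\mu/4)\,r_G(x). \tag{6}$$

The decrease actually obtained determines the next value of $\mu$.

**Algorithm 1.**

**Require:** $p$, $x_0\in\Omega$ and $\mu_0>0$. Set $t\leftarrow1/(4\mu_0)$ and $k\leftarrow0$.

**While** $F(x_k)\ne0$:

1. Put $\mu=\mu_k$ and $G=F+\mu(\cdot-x_0)$.
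2. While $y=T_{G,t}(x_k)$ violates (6) with $x=x_k$, set $t\leftarrow t/2$.
3. Put $x_{k+1}=y$ and $\gamma_k=1-r_G(y)/r_G(x_k)$, with $\gamma_k=1$ if $r_G(x_k)=0$.
4. Put $\mu_{k+1}=\mu_k/(1+\gamma_k/4)$ and $k\leftarrow k+1$.

**Remark 1.** (i) All evaluations are feasible, and the storage is $O(n)$. If the algorithm stops, it has solved (1), and we continue the sequence as a constant.

(ii) Before Step 2 one may try any feasible point, such as a projected Barzilai–Borwein step [18], and accept it if it satisfies (6). The analysis is unchanged, apart from one more evaluation per iteration.

The analysis uses the following hypotheses.

**Assumption 1.**

i) $F$ is $\ell_p$-monotone and $L$-Lipschitz on $\Omega$, with $L>0$.

ii) Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$ and $l_i+\delta\le x_i^*\le u_i-\delta$ for all $i$, where $R>0$ and $0\le\delta\le R$.

iii) If $p=2$, then $\delta>0$.

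Proposition 1 is a standard linearization.

**Proposition 1.** *Let Assumption 1 i) hold. For $x,y\in\Omega$ there is a matrix $A$ with $F(x)-F(y)=A(x-y)$, $\|A\|\le L$, and $\langle Ah,Jh\rangle\ge0$ for all $h\in\mathbb R^n$.*

*Proof.* The matrices with the last two properties form a compact convex set. Let $x,y$ be interior points, and convolve $F$ with a smooth probability density of small support. Near the segment $[x,y]$ the result is smooth, $L$-Lipschitz and $\ell_p$-monotone. Its Jacobians therefore belong to the set, and so does their mean over the segment. Let the support shrink and take a convergent subsequence of these means. A second passage to the limit covers boundary points. $\square$

The next result recovers the full residual from the projected one. Define
$$\sigma_p=\frac{|1-2^{2-p}|}{2^p+3}.$$
Note that $\sigma_p\le1$ and $|p-2|\le C_p\sigma_p$.

**Proposition 2.** *Let Assumption 1 hold, $x\in\Omega$ and $D=\|x-x^*\|$. Then*

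$$\|F(x)\|\le\big(1+(D/\delta)^{p-1}\big)\,r_F(x)\qquad\text{if }\delta>0, \tag{7}$$

$$\sigma_p^p\,\|F(x)\|^p\le2(LD)^{p-1}\,r_F(x)\qquad\text{if }p\neq2. \tag{8}$$

*Proof.* Dividing $F$ by $L$, we may take $L=1$. Put
$$d=x-x^*,\qquad v=F(x),\qquad S=\{i:v_id_i\le0\},\qquad \eta=\sum_{i\notin S}v_iJ(d_i).$$
The set $B$ of blocked indices is contained in $S$. Hence $\|v_{S^c}\|\le r_F(x)$, and Hölder's inequality gives $\eta\le D^{p-1}r_F(x)$.

If $\delta>0$, then $|d_i|\ge\delta$ on $B$, so $0\le\langle v,Jd\rangle\le\eta-\delta^{p-1}\|v_B\|_1$. Since $\|v\|\le r_F(x)+\|v_B\|_1$, (7) follows.

Now let $p\ne2$ and $\sigma=\sigma_p$. We claim that

$$\sigma^p\|v_S\|^p\le\eta. \tag{9}$$

By Proposition 1, $v=Ad$. Let $I=\{i\in S:|d_i|\le\sigma|v_i|\}$ and $g=v_I$. For $i\in I$, write $d_i=-\tau_iv_i$ with $\tau_i\in[0,\sigma]$. For $|s|\le\sigma$, the inequality $\langle Ah,Jh\rangle\ge0$ with $h=d-sg$ reads
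$$0\le\sum_{i\notin I}\big(v_i-s(Ag)_i\big)J(d_i)-\sum_{i\in I}J(\tau_i+s)|v_i|^p+s\sum_{i\in I}(Ag)_iJ(\tau_i+s)J(v_i).$$
On $S\setminus I$ we have $v_iJ(d_i)\le-\sigma^{p-1}|v_i|^p$. On $I$ we have $J(\tau_i+s)\ge J(s)$ and $|J(\tau_i+s)|\le(2\sigma)^{p-1}$. Put $\beta=\sum_{i\notin I}(Ag)_iJ(d_i)$. Hölder's inequality and $\|A\|\le1$ yield

$$0\le\eta-\sigma^{p-1}\|v_{S\setminus I}\|^p-s\beta-\big(J(s)-|s|(2\sigma)^{p-1}\big)\|g\|^p. \tag{10}$$

Take $s_1=\sigma\operatorname{sgn}(p-2)$ and $s_2=-s_1/2$. Then
$$s_1+2s_2=0,\qquad |s_1|+2|s_2|=2\sigma,\qquad J(s_1)+2J(s_2)=|1-2^{2-p}|\sigma^{p-1}=(2^p+3)\sigma^p.$$
Adding (10) for $s_1$ to twice (10) for $s_2$ eliminates $\beta$ and leaves
$$0\le3\eta-3\sigma^{p-1}\|v_{S\setminus I}\|^p-3\sigma^p\|g\|^p.$$
This proves (9). Finally, $\|v\|\le D$ gives $\|v_{S^c}\|^p\le D^{p-1}r_F(x)$, and adding this to (9) proves (8). $\square$

Thus, for $p\neq2$, every point with $r_F(x)=0$ solves (1), even if $\delta=0$. This is false for $p=2$. The map $F(a,b)=(-b,a)$ on $[0,\infty)^2$ vanishes only at the origin, yet $r_F(1,0)=0$.

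Proposition 3 shows that backtracking is finite. It adapts three known mechanisms to the test (6): the Picard approximation of an implicit step [13], the forward step in $\ell_1$ [14], and the decrease of the projected residual along extragradient steps [19].

**Proposition 3.** *Let Assumption 1 i) hold, $G=F+\mu(\cdot-a)$ and $0<t\le1/(4\max\{L,\mu\})$. Then $y=T_{G,t}(x)$ satisfies (6) for every $x\in\Omega$.*

*Proof.* The map $tG$ is $\frac12$-Lipschitz. Let $w_0$ be the projected residual of $G$ at $x$. Coordinatewise inspection shows that $y_1=P(x-tw_0)$, so $\|y_1-y_0\|\le t\|w_0\|$. Put
$$b=(x-y_m)/t,\qquad e=G(y_m)-G(y_{m-1}),\qquad w=b+e.$$
By (5), $w\in(G+N)(y_m)$, so $r_G(y_m)\le\|w\|$. By (4),

$$\langle w_0-w,Jb\rangle\ge t\mu\|b\|^p. \tag{11}$$

Suppose first that $p\notin\{1,2\}$. The iteration (5) contracts by the factor $\frac12$, so $\|e\|\le2^{-m}\|w_0\|\le t\mu\|w_0\|/8$. From (11), $(1+t\mu)\|b\|\le\|w_0\|+\|e\|$. Hence
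$$\|w\|\le(1-t\mu/2)\|w_0\|+2\|e\|\le(1-t\mu/4)\|w_0\|.$$

Next let $p=2$. Since $y_2=P(x-tb)$, we have $\|y_2-y_1\|\le t\|w_0-b\|$ and $\|e\|\le\frac12\|w_0-b\|$. By (11) and $t\mu\le\frac14$,
$$\begin{aligned}\|w_0\|^2-\|w\|^2&=2\langle w_0-w,b\rangle+\|w_0-b\|^2-\|e\|^2\\&\ge2t\mu\big(\|b\|^2+\|w_0-b\|^2\big)\ge t\mu\|w_0\|^2,\end{aligned}$$
which implies (6).

Finally let $p=1$. Then $w=(\mathrm{Id}-t\mu\,\mathrm{Id}-tA)b$, with $A$ as in Proposition 1. In $\langle Ah,Jh\rangle\ge0$ take $h_j=1$ and $h_i=-\tau\operatorname{sgn}A_{ij}$ for $i\ne j$, and let $\tau\downarrow0$. This gives $\sum_{i\ne j}|A_{ij}|\le A_{jj}\le L$. Each absolute column sum of $\mathrm{Id}-t\mu\,\mathrm{Id}-tA$ is therefore at most $1-t\mu$. Since $\|b\|\le\|w_0\|$, (6) follows. $\square$

From now on we suppose that $\mu_0\le L$ and put $\kappa=L/\mu_0$. This can always be arranged by enlarging $L$, and it is automatic if $\mu_0$ is a nonzero difference quotient of $F$.

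**Proposition 4.** *Let Assumption 1 hold. In Algorithm 1, $t\ge1/(8L)$ throughout, and $\mu_k\le128L/k$ for $k\ge1$. If $K\ge\kappa^{3/2}$ and $\mu_k\le L/K$, then $x=x_k$ satisfies*

$$\|x-x^*\|\le3R,\qquad r_F(x)\le6LR/K. \tag{12}$$

*Proof.* By Proposition 3, $t$ is halved only when $t>1/(4L)$, so $t\ge1/(8L)$. By (6), $\gamma_k\ge t\mu_k/4$. Hence $1/\mu_{k+1}\ge1/\mu_k+1/(128L)$.

For $G=F+\mu(\cdot-x_0)$, apply (4) with $x'=x^*$ and $w'=\mu(x^*-x_0)$. This gives

$$\|x-x^*\|\le R+r_G(x)/\mu\qquad\text{for all }x\in\Omega. \tag{13}$$

Let $G_k$ be the map used in iteration $k$, and put $\rho_k=r_{G_k}(x_k)/\mu_k$ and $\rho'=r_{G_k}(x_{k+1})/\mu_k=(1-\gamma_k)\rho_k$. By (13), $\|x_{k+1}-x_0\|\le2R+\rho'$. Therefore
$$\rho_{k+1}\le\Big(1+\frac{\gamma_k}4\Big)\rho'+\frac{\gamma_k}4(2R+\rho')\le\Big(1-\frac{\gamma_k}2\Big)\rho_k+\frac{\gamma_k}2R.$$
Now $1-\gamma_k/2\le(1+\gamma_k/4)^{-2}$ and $\rho_0\le\kappa R$. By induction,
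$$\rho_k\le R+\kappa R(\mu_k/\mu_0)^2.$$
If $\mu_k\le L/K$, then $\rho_k\le2R$. So (13) gives $\|x_k-x^*\|\le3R$, and $r_F(x_k)\le\mu_k(\rho_k+\|x_k-x_0\|)\le6\mu_kR$. $\square$

We can now prove the convergence theorem.

**Theorem 1.** *Let Assumption 1 hold and $\kappa=L/\mu_0\ge1$. The sequence generated by Algorithm 1 is bounded, all its limit points solve (1), and*

$$\|F(x_k)\|\le C_pLR\,\min\left\{\frac{(R/\delta)^{p-1}}{k},\ \frac1{|p-2|\,k^{1/p}}\right\}\qquad\text{for all }k\ge128\kappa^{3/2}.$$

*Given $\varepsilon>0$, put $K_0=\mathcal N+\kappa^{3/2}$. All iterates satisfy $\|F(x_k)\|\le\varepsilon$ after at most $C_pK_0$ evaluations if $p\in\{1,2\}$, and after at most $C_pK_0\log(2K_0)$ evaluations otherwise.*

*Proof.* By Proposition 2 and $\delta\le R$, every $x\in\Omega$ satisfying (12) also satisfies

$$\|F(x)\|\le LR\min\left\{\frac{12}K\Big(\frac{3R}\delta\Big)^{p-1},\ \frac3{\sigma_p}\Big(\frac4K\Big)^{1/p}\right\}. \tag{14}$$

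Proposition 4 with $K=k/128$ now gives boundedness and the rate. Continuity of $F$ gives the assertion on limit points.

The right side of (14) is at most $\varepsilon$ for $K=C_pK_0$, with a suitable $C_p\ge1$. At most $128K+1$ iterations have $\mu_k>L/K$, and at most $1+\log_2\kappa$ trial points are ever rejected. In those iterations a trial point costs at most two evaluations if $p\in\{1,2\}$, and at most $1+\log_2(64K)$ otherwise. $\square$

**Remark 2.** The hypotheses of [3] imply Assumption 1 with $p=2$, so they give $\|F(x_k)\|=O(1/k)$. They also give $x_k\to x^*$, because the solution is unique. Indeed, if $\bar x$ were another solution, the interior point $z=(x^*+\bar x)/2$ would satisfy both $\langle F(z),z-x^*\rangle>0$ and $\langle F(z),z-\bar x\rangle\ge0$, which is impossible.

## 3 Application to steady state reaction-diffusion problems

On the unit square, with zero boundary values, consider
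$$-\operatorname{div}\big(c(z,\varphi)\nabla\varphi\big)+g(z,\varphi)=s(z).$$
To obtain Euclidean monotonicity, Theorem 2 of [3] needs a positive lower bound on $c$ and a reaction term strong enough to dominate the variation of $c$. With $p=1$ and a conservative scheme, which differs from the scheme in [3], neither condition is needed.

Take a uniform grid of width $h$ with interior nodes $z_1,\dots,z_n$. Write $j\sim i$ for the four neighbours of node $i$, put $v_j=0$ at boundary nodes, and let $z_{ij}$ be the midpoint of the edge $ij$. Let $I$ be a nondegenerate closed interval containing $0$. On $\Omega=I^n$ define

$$F_i(v)=\frac1{h^2}\sum_{j\sim i}\int_{v_j}^{v_i}c(z_{ij},\varphi)\,d\varphi+g(z_i,v_i)-s(z_i). \tag{15}$$

**Theorem 2.** *Suppose that, on $I$, each $c(z,\cdot)$ is continuous with $0\le c\le c_{\max}$, where $c_{\max}>0$, and each $g(z,\cdot)$ is nondecreasing and $L_g$-Lipschitz. Suppose that (15) has a zero in $\Omega$ within $\ell_1$ distance $R$ of the starting point. Put $L=8c_{\max}/h^2+L_g$. Then Algorithm 1 with $p=1$ and $\mu_0=L$ uses one evaluation per iteration, and*
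$$\|F(x_k)\|_1\le7680\,LR/k\qquad\text{for all }k\ge128.$$

*Proof.* Each variable occurs in four edge integrals, and each integral occurs in at most two components. So $F$ is $L$-Lipschitz in $\ell_1$.

For $v,v'\in\Omega$ put $d=v-v'$. The edge $ij$ contributes
$$h^{-2}(q_i-q_j)(\operatorname{sgn}d_i-\operatorname{sgn}d_j),\qquad q_r=\int_{v_r'}^{v_r}c(z_{ij},\varphi)\,d\varphi,$$
to the left side of (2). This is nonnegative because $q_r\operatorname{sgn}d_r=|q_r|$. The reaction terms contribute nonnegatively as well.

Proposition 3 excludes backtracking. Proposition 4 and (14), with $\sigma_1=1/5$ and $K=k/128$, give the bound. $\square$

The data used in the experiments of [3], namely $c=0.02+0.5\varphi^2$, $g=\varphi^2/(1+\varphi^2)$ and $I=[0,100]$, meet these conditions on $c$ and $g$. For these data (15) is not monotone in the Euclidean sense. If two adjacent nodes carry the values $0$ and $100$, the symmetric part of $h^2F'$ has a principal $2\times2$ minor smaller than $0.08\cdot20001-2500^2<0$.

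## 4 Worst-case results

This section shows that (3) is the exact order of the problem. We first remove the logarithm from the upper bound when $L$ is known. The device is to take mostly short, rough implicit steps and only occasionally a long one. Each is followed by the correction used in hybrid proximal extragradient methods [20].

We use the standard smoothness property of $\ell_p$, $1<p<\infty$ (see [21]). With $s=\min\{p,2\}$, the convex function $\Phi=\|\cdot\|^s/s$ is differentiable, $\nabla\Phi(d)$ is a nonnegative multiple of $Jd$, and
$$|\langle v,\nabla\Phi(d)-\nabla\Phi(d')\rangle|\le2p\,\|v\|\,\|d-d'\|^{s-1}.$$

**Proposition 5.** *Let Assumption 1 i) hold with $p>1$, and let $G=F+\mu(\cdot-x_0)$ with $0<\mu\le L$. Given $L$ and $y_0\in\Omega$, one can find $y\in\Omega$ with $r_G(y)\le r_G(y_0)/2$ in at most $C_pL/\mu$ feasible evaluations.*

*Proof.* Take $L=1$. Let $w_0$ be the projected residual at $y_0$, and assume $W=\|w_0\|>0$. Put $z_0=y_0$ and $\beta=(1+1/s)/2$, so that $1/s<\beta<1$. If $2^j$ is the largest power of two dividing $k$, put $\lambda_k=2^{\beta j}$.

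For $k=1,\dots,M$, let $\tilde G=G+(\cdot-z_{k-1})/\lambda_k$. Starting at $y_{k-1}$, iterate $T_{\tilde G,1/8}$ until reaching $y_k$ with $r_{\tilde G}(y_k)\le W/\lambda_k$. Proposition 3 applies, with regularization parameter $\mu+1/\lambda_k\le2$. Write the final projected residual as $w_k+(y_k-z_{k-1})/\lambda_k$, and put $z_k=z_{k-1}-\lambda_kw_k$. Then
$$w_k\in(G+N)(y_k),\qquad\|y_k-z_k\|\le W.$$

We bound $K=\max_{0\le k\le M}\|w_k\|/W\ge1$. Fix $k$, with $j$ as above, and put $h=k-2^j$. Starting from $(\bar y_h,\bar w_h)=(y_h,w_h)$, define exact implicit steps by
$$\bar y_i=\bar y_{i-1}-\lambda_i\bar w_i,\qquad\bar w_i\in(G+N)(\bar y_i),\qquad h<i\le k.$$
These exist: Proposition 3 produces points whose residuals for this inclusion tend to zero, those points form a Cauchy sequence by (4), and $N$ has closed graph. Again by (4), $\|\bar w_i\|\le\|\bar w_{i-1}\|/(1+\mu)$.

Put $d_i=z_i-\bar y_i$, so that $d_{i-1}-d_i=\lambda_i(w_i-\bar w_i)$. By (4), $\langle w_i-\bar w_i,\nabla\Phi(y_i-\bar y_i)\rangle\ge0$. Convexity and smoothness of $\Phi$ then give
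$$\Phi(d_i)-\Phi(d_{i-1})\le-\lambda_i\langle w_i-\bar w_i,\nabla\Phi(d_i)\rangle\le4p\lambda_iKW^s.$$
Since $\|d_h\|\le W$ and $\sum_{h<i\le k}\lambda_i\le\sum_{r=0}^j2^{j-r}2^{\beta r}\le C_p2^j$, we get $\|d_i\|\le C_p(K2^j)^{1/s}W$ for $h\le i\le k$. From $w_k=\bar w_k+(d_{k-1}-d_k)/\lambda_k$ it follows that

$$\|w_k\|\le(1+\mu)^{-2^j}\|w_h\|+C_pK^{1/s}2^{-(\beta-1/s)j}W. \tag{16}$$

Apply (16) repeatedly, removing one binary digit of $k$ each time. The exponents $j$ are distinct, so $K\le1+C_pK^{1/s}$. Since $s>1$, this gives $K\le C_p$, independently of $M$.

Let $M$ be the least power of two exceeding $C/\mu$, where $C$ is a sufficiently large constant of type $C_p$. For $k=M$ we have $h=0$, and (16) gives $\|w_M\|\le W/2$.

Step $k$ starts with $r_{\tilde G}(y_{k-1})\le(K+1)W$, so it costs at most $C_p\lambda_k\log^2(2\lambda_k)$ evaluations. The total is at most $C_p\sum_{j\ge0}M2^{-j}2^{\beta j}(j+1)^2\le C_pM$. $\square$

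The lower bound rests on a scalar inequality.

**Proposition 6.** *Let $0<E\le1/96$ and $\delta\ge0$, with $\delta>0$ if $p=2$. Put*
$$\omega=\max\{E\delta^{p-1},(|p-2|E)^p\},\qquad\alpha=8^p\omega,\qquad a=\frac E{4\max\{\delta,E\}},$$
*where $E\delta^{p-1}$ is read as $0$ if $\delta=0$. There is $b\in[0,1]$ with $b\delta\le\alpha$ such that, for all real $\xi,\eta$,*

$$|b\,\eta J(\xi)-E\,\xi J(\eta)|\le\frac\alpha4|\xi|^p+\Big(1-\frac1{2p}\Big)a|\eta|^p. \tag{17}$$

*Proof.* Write $\omega=(qE)^p$, so that $q>0$ and $q\ge|p-2|$.

If $q\ge\frac12$, take $b=0$ and put $\rho=\max\{\delta,E\}$. Young's inequality bounds the left side of (17) by $a(4\rho)^p|\xi|^p+(1-1/p)a|\eta|^p$. Moreover, $a(4\rho)^p=4^{p-1}E\rho^{p-1}\le4^{p-1}2^p\omega=\alpha/4$.

If $q<\frac12$, then $\frac32<p<\frac52$ and $\delta/E\le q^{p/(p-1)}<1$, so $a=\frac14$. Take $b=E(8qE)^{p-2}$. Since $q^{-q}\le2$,
$$b\le\sqrt{8E}\,q^{-q}\le1,\qquad\frac{b\delta}\alpha=\frac{\delta}{64q^2E}\le\frac{q^{(2-p)/(p-1)}}{64}\le\frac{q^{-2q}}{64}\le1.$$
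For $0<t\le1$, the mean value theorem in the exponent gives $|t-t^{p-1}|\le|p-2|\sqrt t\,|\ln t|\le q$. By homogeneity and symmetry, $|\eta J(\tilde\xi)-\tilde\xi J(\eta)|\le q(|\tilde\xi|^p+|\eta|^p)$ for all real $\tilde\xi,\eta$. With $\tilde\xi=8qE\xi$, the left side of (17) equals
$$\frac{|\eta J(\tilde\xi)-\tilde\xi J(\eta)|}{8q}\le\frac\alpha8|\xi|^p+\frac18|\eta|^p.\qquad\square$$

A *feasible method* knows $\Omega,x_0,p,L,R,\delta$ and $\varepsilon$. It evaluates $F$ at adaptively chosen points of $\Omega$ and returns a point of $\Omega$. It may use randomness and unlimited computation.

**Theorem 3.** *Let $1\le p<\infty$, $L,R>0$ and $0\le\delta\le R$, with $\delta>0$ if $p=2$. Let $0<\varepsilon\le10^{-5p}LR$.*

*1) There is a deterministic feasible method that, under Assumption 1 and in every dimension, finds $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ in at most $C_p\mathcal N$ evaluations.*

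*2) There are $n$, $\Omega$ and $x_0$ with the following property. For every feasible method making at most $10^{-5p}\mathcal N$ evaluations, there is a strongly $\ell_p$-monotone $F$ satisfying Assumption 1 for which the returned point has $\|F(x)\|>\varepsilon$ with probability at least $\frac12$.*

*Proof.* We first prove 1). For $p=1$, use Theorem 1 with $\mu_0=L$. For $p>1$, let $\mu=L,L/2,L/4,\dots$ and maintain a point $x$ with $r_G(x)\le\mu R$, where $G=F+\mu(\cdot-x_0)$. The point $x_0$ qualifies for $\mu=L$. By (13), such a point has $\|x-x^*\|\le2R$, so $\|x-x_0\|\le3R$ and $r_F(x)\le4\mu R$. Its residual for the parameter $\mu/2$ is at most $5(\mu/2)R$, and three applications of Proposition 5 restore the invariant.

For $K\ge1$ we thus obtain (12) in $C_pK$ evaluations. By (14), $K=C_p\mathcal N$ suffices.

We prove 2) in four steps. The use of a randomly hidden chain that reveals one link per evaluation is standard [22,23]. What is specific here is the coupling of the last link to the bound.

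*Step 1: parameters.* Rescaling $x$ and $F$, we may take $L=20$ and $R=3$. Then $E=8\varepsilon\le96^{-p}$. Take $\omega,\alpha,a,b$ from Proposition 6. We have $\omega\le32^{-p}$ and $\mathcal N\le480^p/\omega$. Hence the integer $M=\lfloor4^{-p}/\alpha\rfloor$ satisfies
$$M\ge1,\qquad M\ge\frac{32^{-p}}{2\omega}\ge10^{-5p}\mathcal N.$$
Put $s=M^{-1/p}$, $\lambda=2^{-1/M}$ and $\psi(t)=\int_0^t\min\{1,r_+\}\,dr$.

*Step 2: a chain.* For $(z,y)\in\mathbb R^{M+1}\times[0,6]$ define
$$\begin{aligned}
H_1&=z_1-2\lambda s,\qquad H_i=z_i-\lambda(z_{i-1})_+\quad(2\le i\le M),\\
H_{M+1}&=\alpha z_{M+1}-\frac{\alpha+b\delta}s(z_M)_++b\,y\,\psi'(z_{M+1}),\\
H_{M+2}&=a(y-\delta)+E\big(\tfrac12-\psi(z_{M+1})\big).
\end{aligned}$$
This map vanishes at $z_i=2s\lambda^i$ $(i\le M)$, $z_{M+1}=1$, $y=\delta$. At that point $\|z\|^p\le2^p+1\le3^p$.

We show that $H$ is strongly $\ell_p$-monotone. Take two points with difference $(d_1,\dots,d_M,\xi,\eta)$. By Young's inequality, the first $M$ components contribute at least
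$$(1-\lambda)\sum_{i\le M}|d_i|^p+\frac\lambda p|d_M|^p$$
to the left side of (2). Since $4^p\alpha M\le1$, the term containing $(z_M)_+$ subtracts at most
$$\frac{2\alpha}s|d_M|\,|J(\xi)|\le\frac1{2p}|d_M|^p+\frac\alpha2|\xi|^p.$$
Let $\theta\in[0,1]$ be the mean of $\psi'(z_{M+1})$ along the segment joining the two points. The increment of $\psi(z_{M+1})$ is $\theta\xi$. The increment of $y\psi'(z_{M+1})$ is $\theta\eta+\theta'\xi$ with $\theta'\ge0$, because $y\ge0$ and $\psi$ is convex. The remaining terms therefore contribute at least
$$\alpha|\xi|^p+a|\eta|^p+\theta\big(b\,\eta J(\xi)-E\,\xi J(\eta)\big).$$
By (17) and $\lambda\ge\frac12$, $H$ has modulus $\zeta=\min\{1-\lambda,\ \alpha/4,\ a/(2p)\}>0$.

Write $H=\Lambda+Q$, where $\Lambda=\operatorname{diag}(1,\dots,1,\alpha,a)$. The map $Q$ depends on $z$ only through the positive parts of its entries. It is $9$-Lipschitz: the shift terms together have constant at most $1$, because $2\alpha/s\le2\alpha M\le1$; the term $by\psi'$ has constant at most $7$; and $E\psi$ has constant at most $1$.

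*Step 3: hiding the chain.* Put $\tau=\zeta/18$, and choose an integer $n_0\ge2(M+1)^2(1+\tau^{-p})$. Let
$$\Omega=(\mathbb R^{n_0})^{M+1}\times[0,6],\qquad x=(x^1,\dots,x^{M+1},y),\qquad x_0=(0,\dots,0,\delta).$$
Given $\pi\in\{1,\dots,n_0\}^{M+1}$, let $z_i$ be entry $\pi_i$ of the block $x^i$, and let $\bar x^i$ consist of its other entries. Put $\hat z_i=z_i-\tau\|\bar x^i\|$ and
$$F_\pi(x)=(x^1,\dots,x^M,\alpha x^{M+1},ay)+U_\pi Q(\hat z,y).$$
Here $U_\pi$ places component $i\le M+1$ at entry $\pi_i$ of block $i$, places the last component last, and fills the other entries with zeros.

The map $F_\pi$ is Lipschitz with constant $1+9(1+\tau)\le20$. It vanishes when all $\bar x^i=0$ and $(z,y)$ is the zero of $H$. This point satisfies Assumption 1 ii).

To check monotonicity, take $x,x'\in\Omega$ and put $\tilde z=\hat z'+z-z'$, so that $\|\tilde z-\hat z\|\le\tau\|x-x'\|$. In the positions of $(z,y)$, the vector $F_\pi(x)-F_\pi(x')$ equals
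$$\big(H(\tilde z,y)-H(\hat z',y')\big)+\big(Q(\hat z,y)-Q(\tilde z,y)\big).$$
In the other positions $F_\pi$ is diagonal, with coefficients at least $\alpha\ge\zeta$. Thus $F_\pi$ is strongly $\ell_p$-monotone with modulus $\zeta-9\tau=\zeta/2$.

*Step 4: one block per evaluation.* Choose $\pi$ uniformly at random, and fix the random choices of the method. We may suppose that it makes exactly $M$ evaluations, and we regard the returned point as its $(M+1)$-st point.

For $k\le M$, define $F^k_\pi$ like $F_\pi$, but with $\hat z_i$ replaced by $0$ for all $i\ge k$. This map depends only on $\pi_1,\dots,\pi_k$. It agrees with $F_\pi$ wherever $\hat z_i\le0$ for all $i\ge k$. Consider the auxiliary run in which evaluation $k$ is answered by $F_\pi^k$, extending the method arbitrarily if it is undefined on such answers. The $k$-th point of this run depends only on $\pi_1,\dots,\pi_{k-1}$.

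For a fixed block $x^i$, the inequality $\hat z_i>0$ implies $|z_i|^p>\|x^i\|^p/(1+\tau^{-p})$. This holds for at most $1+\tau^{-p}$ values of $\pi_i$. By a union bound, with probability at least $\frac12$ the $k$-th point has $\hat z_i\le0$ for all $1\le k\le i\le M+1$.

On that event the auxiliary run is the true run, and the returned point has $\hat z_{M+1}\le0$. The last component of $F_\pi$ at that point is at least
$$E/2-a\delta\ge E/4=2\varepsilon.$$
Averaging over the random choices of the method gives one $\pi$ for which it fails with probability at least $\frac12$. $\square$

**Remark 3.** The estimates in Steps 2 and 3 persist, with slightly different constants, when $y$ ranges over a slightly larger open interval. For $p=2$ the hard problems therefore satisfy all the hypotheses of [3]. Letting $\delta\to0$ shows that Assumption 1 iii) cannot be dropped: without it, feasible methods admit no bound depending only on $L$, $R$ and $\varepsilon$.

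## 5 Final remarks

Algorithm 1 delivers the conclusion sought in [3] under weaker hypotheses and with a rate. Strict monotonicity is not needed, nothing is required of $F$ outside the box, and the Euclidean norm may be replaced by any $\ell_p$ norm with $1\le p<\infty$. For $p\ne2$ the solution may lie on the boundary.

The results are worst-case statements. The lower bound uses a dimension that grows with $\mathcal N$, so it does not exclude faster methods in small dimension. The iterates may touch the boundary, the constants have not been optimized, and we report no numerical experiments. The practical effect of the spectral trial step in Remark 1 remains to be studied.
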